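\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\sg}{\varsigma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\mh}{\hat{\mathbf{m}}}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\dist}{\operatorname{dist}}

\title{Annealing Order and Zero-Noise Limits\\ of Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

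\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how the output of a quantized neural network changes when the uniform noise that smooths its activations is removed.
We first consider feedforward networks of fixed depth $L$ and width $n$, with arbitrary dense ternary weights of spectral norm $O(\sqrt n)$ and biases that carry a frozen Gaussian perturbation.
One scalar recursion, which does not involve the weights, gives the change of the output between any two assignments of noise to the layers, up to constant factors and an additive term $O(n^{-2^{-L}})$.
For this recursion, annealing from the first layer to the last is the unique shortest schedule.
With $N$ steps, its largest jump has order $1/N$, against $(\log N/N)^{2^{2-L}}$ for simultaneous annealing and $N^{-2^{1-L}}$ for the reverse order.
We then consider residual networks with random ternary weights, random biases and branches scaled by $1/\sqrt L$, as $n,L\to\infty$ with $\log\log n\ll L$ and $\log L\ll n$.
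Their zero-noise limit is singular: every vanishing noise amplitude $\sg\gg1/(nL)$, and even one wrong activation in the first block, moves the output by the same explicit positive amount.
For integer activation levels, we deduce that a code for the shortcut at a fixed relative depth, chosen without knowledge of the later blocks, needs $\frac12\log_2(nL)+O(1)$ bits per channel to reproduce the output.
This is the cost of exact arithmetic.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The memory and energy that deep neural networks consume limit the devices on which they can run.
Quantized neural networks (QNNs) reduce both by restricting weights and activations to a few values \cite{Hubara2018}.
The resulting maps are piecewise constant, so their training relies on surrogate derivatives \cite{Bengio2013} or on smoothing.

Spallanzani, Cavigelli, Leonardi, Bertogna and Benini \cite{Spallanzani2019} obtain such a smoothing by averaging each multi-step function over additive noise.
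Their algorithm, \emph{additive noise annealing} (ANA), then takes the noise away.
It is a continuation method, and it rests on the premise that the smooth network can be deformed gradually into the quantized one.
Their work leaves three questions open.
Their convergence theorem assumes continuous activations, so what is the zero-noise limit of an actual QNN?
They anneal the layers from first to last as a heuristic, so what distinguishes this order?
They keep residual shortcuts at full precision for lack of an addition that is closed on the quantized values, so can such an operation exist?

We answer these questions in two models:
\begin{enumerate}
  \item We determine the distance between two smoothed versions of a feedforward QNN of fixed depth, up to constants and a term that vanishes with the width (Theorem~\ref{th:distance}). The ternary weights are arbitrary, subject to a density and a norm condition, and the biases are randomly perturbed. The lower bound survives any change of the parameters within this class that does not depend on the perturbation.
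  \item In the same model, we characterize the schedules whose jumps decrease in inverse proportion to the number of steps. For simultaneous annealing and for the reverse order, the exponent of this decay is exponentially small in the depth (Theorem~\ref{th:order}).
  \item For wide and deep residual QNNs with random parameters, we show that the zero-noise limit does not commute with the limit of large size. We find the critical noise amplitude and the exact limiting error (Theorem~\ref{th:residual}).
  \item For the same residual networks with integer levels, we compute the least limiting error of any code for the shortcut that does not know the later blocks. It is the same positive number at all diverging rates, until the rate is within a constant of exact arithmetic (Theorem~\ref{th:algebra}).
\end{enumerate}
All these results concern the function that the network computes.
We do not analyze gradient descent or the training loss.

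\section{Related work}
\label{sec:related}
Theorem~3 of \cite{Spallanzani2019} shows that composed expectations converge pointwise to the noiseless network when the layers are continuous.
Later work \cite{Leonardi2020,Spallanzani2022} treats Heaviside activations.
The theorem of \cite{Spallanzani2022} gives sufficient conditions for convergence at a fixed network and input, which ask earlier layers to converge faster.
Its experiments indicate that the schedule matters more than the shape of the noise.
Layerwise schedules also appear in the Whetstone method \cite{Severa2019} and in progressive freezing \cite{Smith2026}.
Our estimates are two-sided, their constants do not depend on the width, and they cover the whole annealing path.

The basic mechanism is classical for \emph{random} weights: a layer of threshold units turns a small distance into its square root \cite{Amari1974}.
Blumenfeld, Gilboa and Soudry \cite{Blumenfeld2019} developed the corresponding mean-field theory of QNNs at initialization.
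Theorem~\ref{th:distance} needs no randomness in the weights.
It perturbs the biases instead, in the spirit of smoothed analysis \cite{Spielman2004}.

Van Vreeswijk and Sompolinsky \cite{Vreeswijk1998} found a non-Lipschitz mean-field equation for the distance between two copies of a recurrent binary network.
An equation of the same type underlies Section~\ref{sec:residual}.
In turbulent transport, the persistence of randomness under vanishing noise is called spontaneous stochasticity \cite{Bernard1998,LeJan2002}.
Such an equation has many solutions, and our task is to prove which one a large finite network follows, down to a single wrong activation.
For ReLU residual networks, whose width and depth limits commute \cite{Hayou2023}, this ambiguity does not arise.

Keeping shortcuts at high precision is common practice \cite{Liu2018,Park2018}.
Recent work \cite{Soltanalian2026,Patel2026} compares state rounding with error feedback for branches scaled by $1/L$, and \cite{Patel2026} observes that derivatives miss most of the error in a hard-quantized block.
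Streaming lower bounds for sums and means \cite{Braverman2020,Wu2026} charge each coordinate for the length of the stream, which here is the depth.
Theorem~\ref{th:algebra} has a different cause, the feedback through the activations.
It applies even if the shortcut is compressed only once, and its cost per channel grows with the width.

\section{A mathematical formulation of annealed QNNs}
\label{sec:model}
For $\z\in\R^n$ we write $\|\z\|=(\frac1n\sum_iz_i^2)^{1/2}$.
Let $H$ be the indicator of $[0,\infty)$.
As in \cite{Spallanzani2019}, we fix a \textbf{multi-step function}
\begin{equation*}
  \sigma(x)=q_0+\sum_{k=1}^K\delta q_kH(x-\theta_k)\,,
\end{equation*}
with $K\ge1$ thresholds $\theta_1<\dots<\theta_K$, levels $q_0<\dots<q_K$ and jumps $\delta q_k=q_k-q_{k-1}$.
Its smoothing with \textbf{noise amplitude} $\sg\in[0,1]$ is $\sigma_\sg(x)=\E\,\sigma(x+\sg U)$, where $U$ is uniform on $[-1,1]$.
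Thus $\sigma_0=\sigma$.
These functions act on vectors coordinatewise.

A \textbf{noise profile} $\sg=(\sg_1,\dots,\sg_L)\in[0,1]^L$ assigns an amplitude to each hidden layer.
Given parameters $\mh=(\w^\ell,\vb^\ell)_{\ell=1}^{L+1}$ and an input $\x^0\in\R^n$, set
\begin{equation}\label{eq:network}
  \s^\ell=n^{-1/2}\w^\ell\x^{\ell-1}+\vb^\ell\,,\qquad
  \x^\ell=\sigma_{\sg_\ell}(\s^\ell+\beta\g^\ell)\,,\qquad
  \Phi_{\mh,\sg}(\x^0)=\s^{L+1}\,.
\end{equation}
This is the forward pass of ANA with the weights already quantized.
Here $\beta>0$ is fixed and $\g^1,\dots,\g^L$ are independent standard Gaussian vectors.
They form a \textbf{frozen perturbation} of the biases, which is drawn once and shared by all the networks that we compare.
Some such assumption is needed, since hand-picked biases can put every neuron on a threshold, or keep every neuron away from all of them.

Fix $\kappa\in(0,1]$ and $M\ge1$.
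We call $\mh$ \textbf{admissible} if it does not depend on the perturbation and, for every $\ell$, the matrix $\w^\ell\in\{-1,0,+1\}^{n\times n}$ has at least $\kappa n$ non-zero entries in each row and spectral norm at most $M\sqrt n$, and $\|\vb^\ell\|\le M$.

For two profiles $\sg,\sg'$, define $\rho(\sg,\sg')=\rho_L$ by
\begin{equation}\label{eq:recursion}
  \rho_0=0\,,\qquad
  \rho_\ell=\frac{\rho_{\ell-1}+|\sg_\ell-\sg'_\ell|}{\sqrt{\rho_{\ell-1}+\max(\sg_\ell,\sg'_\ell)}}\,,
\end{equation}
with $0/0=0$.

\begin{theorem}[Distance between annealed QNNs]\label{th:distance}
There are $c,C>0$, depending only on $\sigma,\beta,\kappa,M$ and $L$, with the following property.
For any admissible $\mh,\mh'$, any profiles $\sg,\sg'$ and any input with $\|\x^0\|\le M$, the quantity
\begin{equation*}
  \dist=\big(\E\|\Phi_{\mh,\sg}(\x^0)-\Phi_{\mh',\sg'}(\x^0)\|^2\big)^{1/2}
\end{equation*}
satisfies:
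\begin{itemize}
  \item[(i)] $\dist\ge c\,\rho(\sg,\sg')-Cn^{-2^{-L}}$;
  \item[(ii)] $\dist\le C\rho(\sg,\sg')$ if $\mh=\mh'$.
\end{itemize}
\end{theorem}
Thus all wide admissible networks respond to annealing in the same way, up to constants.
The proof is in Appendix~\ref{app:proofs}.
When $\sg'=0$, the recursion reads $\rho_\ell=\sqrt{\rho_{\ell-1}+\sg_\ell}$.
This gives the rate of the zero-noise limit for discontinuous activations.

\begin{corollary}\label{th:rate}
Under the assumptions of Theorem~\ref{th:distance}, the distance between $\Phi_{\mh,\sg}$ and the QNN $\Phi_{\mh,0}$ is $\max_\ell\sg_\ell^{\,2^{\ell-L-1}}$, up to constant factors and the additive term in (i).
\end{corollary}

\section{The hierarchical annealing schedule}
\label{sec:order}
A \textbf{schedule} is a path of profiles $\sg(t)$, $t\in[0,1]$, whose coordinates are continuous and non-increasing, and go from $1$ to $0$.
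A schedule is \textbf{sequential} if each layer goes all the way from $1$ to $0$ while the others stay fixed.
It is \textbf{hierarchical} if it is sequential in the order $1,\dots,L$, as in \cite{Spallanzani2019}.

An algorithm traverses a schedule in finitely many steps.
With the best choice of $N$ steps, its \textbf{largest jump} is
\begin{equation*}
  J(N)=\inf_{0=t_0\le\dots\le t_N=1}\ \max_j\ \rho\big(\sg(t_{j-1}),\sg(t_j)\big)\,.
\end{equation*}
By Theorem~\ref{th:distance}, a fixed admissible network can follow the schedule with jumps of at most $CJ(N)$.
Conversely, some step moves the output by at least $cJ(N)-Cn^{-2^{-L}}$, even if new admissible parameters are chosen at every step.
We define the \textbf{length} of the schedule by the Stieltjes integrals
\begin{equation}\label{eq:length}
  \Len=\sum_{\ell=1}^L\int_0^1\frac{-d\sg_\ell(t)}{\sqrt{\sg_\ell(t)\,\sg_{\ell+1}(t)\cdots\sg_L(t)}}\ \in(0,\infty]\,.
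\end{equation}

\begin{theorem}[Order of annealing]\label{th:order}
Let $L,N\ge2$, and let $\asymp$ hide constants that depend only on $L$.
\begin{itemize}
  \item[(i)] Every schedule satisfies $NJ(N)\le\Len$ and $\lim_{N\to\infty}NJ(N)=\Len$.
  \item[(ii)] We have $\Len\ge2L$, with equality exactly for hierarchical schedules. If $\Len<\infty$, then $\sg_\ell(t)\le\frac14\Len^2\prod_{k>\ell}\sg_k(t)$ for all $\ell$ and $t$.
  \item[(iii)] For a sequential schedule, let $k$ be the maximum over $\ell$ of the number of layers $j>\ell$ that are annealed before $\ell$. Then $J(N)\asymp N^{-2^{-k}}$.
  \item[(iv)] If $\sg_1(t)=\dots=\sg_L(t)$ for all $t$, then $J(N)\asymp(\log N/N)^{2^{2-L}}$.
\end{itemize}
\end{theorem}
So jumps of order $1/N$ require the amplitude of each layer to be dominated by the \emph{product} of all later amplitudes.
For instance, by \eqref{eq:length}, the power laws $\sg_\ell(t)=(1-t)^{p_\ell}$ with $p_\ell>0$ achieve this order if and only if $p_\ell>p_{\ell+1}+\dots+p_L$ for every $\ell$.
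Table~\ref{tab:schedules} compares three schedules.
For the last two, the additive term of Theorem~\ref{th:distance} is negligible whenever $N=o(n^{1/4})$.

\begin{table}[ht]
  \caption{The cost of three schedules, up to constants that depend on $L$.}
  \label{tab:schedules}
  \centering
  \begin{tabular}{lcc}\toprule
    Schedule & Largest jump $J(N)$ & Steps needed for $J\le\epsilon$\\ \midrule
    First to last & $N^{-1}$ & $\epsilon^{-1}$\\
    Simultaneous & $(\log N/N)^{2^{2-L}}$ & $\epsilon^{-2^{L-2}}\log(1/\epsilon)$\\
    Last to first & $N^{-2^{1-L}}$ & $\epsilon^{-2^{L-1}}$\\ \bottomrule
  \end{tabular}
\end{table}

\section{Quantized residual networks}
\label{sec:residual}
The usual cure for instability in depth is a shortcut with small branches.
We therefore consider the \textbf{residual QNN}
\begin{equation}\label{eq:resnet}
  \x^{\ell+1}=\x^\ell+\gamma\,\w^\ell\va^\ell\,,\qquad
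  \va^\ell=\sigma(\x^\ell+\beta\g^\ell)\,,\qquad
  \gamma=(pnL)^{-1/2}\,,
\end{equation}
with blocks $\ell=0,\dots,L-1$.
Now the weights are random: each equals $+1$ or $-1$ with probability $p/2$, and $0$ otherwise, where $p\in(0,1]$ is fixed.
The input coordinates have law $\Nor(0,v_0)$ with $v_0\ge0$.
All weights, biases and input coordinates are independent.
Throughout this section,
\begin{equation}\label{eq:regime}
  n,L\to\infty\,,\qquad\log\log n=o(L)\,,\qquad\log L=o(n)\,.
\end{equation}
An event holds \textbf{with high probability} (w.h.p.) if its probability tends to one.

We compare \eqref{eq:resnet} with a second run $\tx^\ell$ that has the same input and parameters.
With \textbf{averaged noise}, its activations are $\tilde\va^\ell=\sigma_\sg(\tx^\ell+\beta\g^\ell)$, as in ANA.
With \textbf{sampled noise}, they are $\tilde\va^\ell=\sigma(\tx^\ell+\beta\g^\ell+\sg\mathbf u^\ell)$, where the $u_i^\ell$ are independent copies of $U$.

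Let $\phi_v$ be the density of $\Nor(0,v)$.
Let $v(t)$ solve $v'=\int\sigma^2\phi_v$ with $v(0)=v_0+\beta^2$.
For $0<r<2\sqrt v$, define
\begin{equation}\label{eq:speed}
  G(v,r)=\frac1r\int_0^r\sum_{j,k=1}^K\delta q_j\,\delta q_k\;
  \phi_{v-z^2/4}\Big(\frac{\theta_j+\theta_k}2\Big)\,\phi_1\Big(\frac{\theta_j-\theta_k}z\Big)\,dz\,.
\end{equation}
This function is positive and extends smoothly to $r=0$, where $G(v,0)=(2\pi)^{-1/2}\sum_k\delta q_k^2\,\phi_v(\theta_k)>0$.
For $\tau\in[0,1)$, the \textbf{error floor} $R(\tau)>0$ is the value at $t=1$ of the solution of
\begin{equation}\label{eq:floor}
  r'(t)=G\big(v(t),r(t)\big)\,,\qquad r(\tau)=0\,.
\end{equation}

\begin{theorem}[Zero-noise limit of residual QNNs]\label{th:residual}
Consider the random network \eqref{eq:resnet} in the regime \eqref{eq:regime}.
\begin{itemize}
  \item[(i)] Suppose that the second run has no noise, but one given neuron of block $\lfloor\tau L\rfloor$ outputs a wrong level, chosen as a function of the correct one. Then $\|\x^L-\tx^L\|\to R(\tau)$ in probability.
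  \item[(ii)] Suppose that the second run has averaged or sampled noise of amplitude $\sg\to0$ in every block. If $nL\sg\to0$, then $\tx^L=\x^L$ w.h.p. If $nL\sg\to\infty$, then $\|\x^L-\tx^L\|\to R(0)$ in probability.
  \item[(iii)] Split the blocks into $N\le L$ consecutive groups of at most $\lceil L/N\rceil$ blocks. Switch their averaged noise from $1$ to $0$ one group at a time, from first to last. Then each switch changes the output by $O(N^{-1/2})$ in root mean square.
\end{itemize}
\end{theorem}
In (i) and (ii), the limiting error records where the first mistake was made and forgets how small it was.
For the sign function, $G(v,r)\ge2/(\pi\sqrt v)$ and $v(t)=v(0)+t$.
With $v(0)=1$ this gives $R(0)\ge\frac4\pi(\sqrt2-1)>0.52$, while all the branches together contribute $\|\x^L-\x^0\|\to1$.

We turn to the question of a closed addition.
Whatever operation joins the branches to the shortcut, its result is a finite message from the earlier blocks to the later ones.
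Fix $\tau\in(0,1)$ and let $\ell_0=\lfloor\tau L\rfloor$.
A \textbf{code with $B$ bits per channel} consists of two measurable maps.
The encoder maps the input and the parameters of the blocks $\ell<\ell_0$ to one of at most $2^{Bn}$ messages.
The decoder maps the message, the input and the parameters of the blocks $\ell\ge\ell_0$ to an estimate $\hat\x$.
Let $\mathcal E(B)$ be the infimum of $\E\|\x^L-\hat\x\|^2$ over all such codes.

\begin{theorem}[Precision of the shortcut]\label{th:algebra}
Consider \eqref{eq:resnet} in the regime \eqref{eq:regime}, with integer levels $q_k$.
There is a constant $C$, depending only on $\sigma,\beta,p,v_0$ and $\tau$, such that
\begin{equation*}
  \mathcal E(B)\to
  \begin{cases}
    \frac12R(\tau)^2\,, &\text{if } B\to\infty \text{ and } B\le\frac12\log_2(nL)-C\,,\\[2pt]
    0\,, &\text{if } B\ge\frac12\log_2(nL)+C\,.
  \end{cases}
\end{equation*}
\end{theorem}
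Since $\mathcal E$ is non-increasing, a bounded rate does no better than $\frac12R(\tau)^2$.
In particular, no operation that is closed on $\{-1,0,+1\}^n$ and independent of the later blocks reproduces the output, even if it mixes channels and changes from block to block.
With a Lipschitz activation, the computation that proves Theorem~\ref{th:residual}(iii) would instead give $\mathcal E(B)\to0$ whenever $B\to\infty$.

\section{Conclusions}
\label{sec:conclusion}
For admissible feedforward networks with perturbed biases, the response to annealing is governed by the recursion \eqref{eq:recursion}, and the heuristic order of \cite{Spallanzani2019} is its shortest path.
For large random residual networks, one wrong activation costs as much as any vanishing noise above the critical amplitude.
As a result, a code for the shortcut that ignores the later blocks must be about as long as an exact one.

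The assumptions matter.
The constants of Theorem~\ref{th:distance} depend on the depth and deteriorate as $\beta\to0$.
Training that sees the frozen perturbation is not covered, and it could create margins on particular inputs.
Theorem~\ref{th:algebra} concerns the reproduction of a given random network, so it does not exclude good networks that are trained with coarse shortcuts from the start.

\clearpage
\appendix

\section{Proofs}
\label{app:proofs}
The positive constants $c,C$ may change from line to line, and never depend on $n$.
They may depend on $L$ in the proofs of Theorems~\ref{th:distance} and~\ref{th:order}, but not afterwards.
We begin with a single neuron.

\begin{lemma}\label{th:neuron}
Let $x,x'\in\R$ and $\sg,\sg'\in[0,1]$. Suppose that $d=|x-x'|+|\sg-\sg'|>0$, and set $\lambda=d+\min(\sg,\sg')$.
Let $e(y)=\sigma_\sg(x+y)-\sigma_{\sg'}(x'+y)$ and $Y\sim\Nor(0,\beta^2)$.
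With constants that depend only on $\sigma$ and $\beta$:
\begin{itemize}
  \item[(i)] $|e|\le Cd/\lambda$ and $\Prob(e(Y)\ne0)\le C\lambda$;
  \item[(ii)] if $\Lambda\ge\max(1,|x|,|x'|)$, then $\Prob(|e(Y)|\ge cd/\lambda)\ge\lambda\exp(-C\Lambda^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $e=\sum_k\delta q_k(F_k-F'_k)$, where $F_k$ and $F'_k$ are the distribution functions of $Z_k=\theta_k-x+\sg U$ and $Z'_k=\theta_k-x'+\sg'U$.
Since $\lambda=|x-x'|+\max(\sg,\sg')$, the difference $F_k-F_k'$ vanishes outside an interval of length $2\lambda$.
Moreover $|F_k-F'_k|\le2d/\lambda$.
This is trivial if $d\ge\lambda/2$.
Otherwise both amplitudes exceed $\lambda/2$, so both densities are at most $1/\lambda$, and $|Z_k-Z_k'|\le d$.
This proves (i).

For every $1$-Lipschitz $f$, integration by parts gives
\begin{equation*}
  \Big|\sum_k\delta q_k\big(\E f(Z_k)-\E f(Z'_k)\big)\Big|\le\int|e|\,.
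\end{equation*}
The choice $f(y)=y$ gives $\int|e|\ge(q_K-q_0)|x-x'|$.
Next take $f(y)=|y-\theta_1+x|$.
The quantity $\E|a+\sg U|$ is non-decreasing in $\sg$, and equals $\sg/2$ for $a=0$.
Hence
\begin{equation*}
  \int|e|\ge\tfrac12\delta q_1|\sg-\sg'|-(q_K-q_0)|x-x'|\,.
\end{equation*}
Together, these bounds give $\int|e|\ge c_1d$.
The support of $e$ has measure at most $2K\lambda$, so the set where $|e|\ge c_1d/(4K\lambda)$ contributes at least $c_1d/2$ to this integral.
By (i), that set has measure at least $c\lambda$.
It lies in $[-\Lambda-C,\Lambda+C]$, and a lower bound on the Gaussian density there gives (ii).
\end{proof}

\subsection*{Proof of Theorem~\ref{th:distance}}
For a real random variable $X$, let $\mathcal C(X,l)=\sup_y\Prob(y\le X\le y+l)$.
The Kolmogorov--Rogozin inequality \cite{Esseen1966} gives an absolute constant $C$ such that, for independent $X_j$ and all $l,l_0>0$,
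\begin{equation}\label{eq:rogozin}
  \mathcal C\Big(\sum_jX_j,\,l\Big)\le C\Big(1+\frac l{l_0}\Big)\Big(\sum_j\big(1-\mathcal C(X_j,l_0)\big)\Big)^{-1/2}\,.
\end{equation}
Put $\Delta_\ell=|\sg_\ell-\sg'_\ell|$ and $T_\ell(d)=d/\sqrt{d+\min(\sg_\ell,\sg'_\ell)}$, so that $\rho_\ell=T_\ell(\rho_{\ell-1}+\Delta_\ell)$.
Both $T_\ell$ and $z\mapsto T_\ell(\sqrt z)^2$ are increasing and concave, and $T_\ell(d)\le\sqrt d$.
In particular $T_\ell$ is subadditive, and $T_\ell(Cd)\le CT_\ell(d)$ for $C\ge1$.
By induction $\rho_\ell\le2$, and therefore
\begin{equation}\label{eq:crude}
  (\rho_{\ell-1}+\Delta_\ell)/\sqrt3\ \le\ \rho_\ell\ \le\ \sqrt{\rho_{\ell-1}+\Delta_\ell}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:distance}]
Primes refer to the second network.
Let $D^\ell=\s^\ell-\s'^\ell$, which depends only on $\g^1,\dots,\g^{\ell-1}$.

For (ii), let $r_\ell^2=\E\|D^{\ell+1}\|^2$, so that $r_0=0$.
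The spectral norm bound, Lemma~\ref{th:neuron}(i), and the inequalities of Jensen and Minkowski give
\begin{equation*}
  r_\ell^2\le M^2\,\E\|\x^\ell-\x'^\ell\|^2\le\frac Cn\sum_j\E\,T_\ell(|D_j^\ell|+\Delta_\ell)^2\le C\,T_\ell(r_{\ell-1}+\Delta_\ell)^2\,.
\end{equation*}
Hence $r_\ell\le C\rho_\ell$ by induction.

For (i), we discard the layers in which too few neurons are affected.
Let $\hat\rho_0=0$, $d_\ell=\hat\rho_{\ell-1}+\Delta_\ell$ and $\lambda_\ell=d_\ell+\min(\sg_\ell,\sg'_\ell)$.
Set $\hat\rho_\ell=T_\ell(d_\ell)$ if $n\lambda_\ell\ge C_\ell$, and $\hat\rho_\ell=0$ otherwise, where $C_\ell$ is chosen below.
By subadditivity,
\begin{equation*}
  0\le\rho_\ell-\hat\rho_\ell\le\sqrt{\rho_{\ell-1}-\hat\rho_{\ell-1}}+\sqrt{C_\ell/n}\,.
\end{equation*}
Thus $\lambda_\ell\le3$ and $\hat\rho_L\ge\rho_L-Cn^{-2^{-L}}$.

Let $\mathcal G_\ell$ be the event that at most $\kappa n/2$ indices $i$ satisfy $|D_i^{\ell+1}|<c_\ell\hat\rho_\ell$.
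It is certain when $\hat\rho_\ell=0$.
Starting from $c_0=1$, we choose $c_\ell\in(0,1]$ and $C_\ell$, independently of the profiles, so that $\mathcal G_\ell$ has conditional probability at least $1/2$ on $\mathcal G_{\ell-1}$.
This gives $\dist^2\ge2^{-L-1}c_L^2\hat\rho_L^2$, and hence (i).

Assume $\hat\rho_\ell>0$, and condition on values of $\g^1,\dots,\g^{\ell-1}$ for which $\mathcal G_{\ell-1}$ holds.
Admissibility gives $\|\s^\ell\|,\|\s'^\ell\|\le C$.
So, for a constant $\Lambda$, all but $\kappa n/4$ indices $j$ satisfy $|s_j^\ell|,|s_j'^\ell|\le\Lambda$.
Fix a row $i$. Up to an additive constant, $\sqrt n\,D_i^{\ell+1}$ is the sum of the independent variables
\begin{equation*}
  X_j=w_{ij}^{\ell+1}x_j^\ell-w_{ij}'^{\ell+1}x_j'^\ell\,.
\end{equation*}
At least $\kappa n/4$ indices $j$ satisfy all of
\begin{equation*}
  w_{ij}^{\ell+1}\ne0\,,\qquad|s_j^\ell|,|s_j'^\ell|\le\Lambda\,,\qquad|D_j^\ell|+\Delta_\ell\ge c_{\ell-1}d_\ell\,.
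\end{equation*}
For such a $j$, the events $x_j^\ell=x_j'^\ell=q_0$ and $x_j^\ell=x_j'^\ell=q_K$ both have probability at least $c$.
If the two weights in $X_j$ differ, these events give values of $X_j$ that are at least $q_K-q_0$ apart.
If the weights agree, then $X_j=0$ on these events, while $|X_j|\ge cd_\ell/\lambda_\ell$ with probability at least $c\lambda_\ell$ by Lemma~\ref{th:neuron}(ii).
In both cases $1-\mathcal C(X_j,l_0)\ge c\lambda_\ell$ for $l_0=cd_\ell/\lambda_\ell$, after decreasing $c$.
As $\hat\rho_\ell=d_\ell/\sqrt{\lambda_\ell}$, inequality \eqref{eq:rogozin} yields
\begin{equation*}
  \Prob\big(|D_i^{\ell+1}|<c_\ell\hat\rho_\ell\big)\le C\big((n\lambda_\ell)^{-1/2}+c_\ell\big)\,,
\end{equation*}
where $C$ depends on $c_{\ell-1}$ but not on $c_\ell$ or $C_\ell$.
For $c_\ell$ small and $C_\ell$ large, this is at most $\kappa/4$.
Markov's inequality, applied to the number of such rows $i$, completes the proof.
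\end{proof}
The last step uses no independence between rows.
This is why the weights can be arbitrary.

\subsection*{Proof of Theorem~\ref{th:order}}
\begin{proof}
(i) Consider a step from $t$ to $t'\ge t$.
Dropping $\rho_{\ell-1}$ from the denominator of \eqref{eq:recursion} gives
\begin{equation*}
  \rho\big(\sg(t),\sg(t')\big)\le\sum_{\ell\,:\,\Delta_\ell>0}\Delta_\ell\prod_{k\ge\ell}\sg_k(t)^{-1/2}\,.
\end{equation*}
By monotonicity, this is at most the contribution of $[t,t']$ to \eqref{eq:length}.
If $\Len<\infty$, we can split $[0,1]$ into $N$ intervals with equal contributions, so $NJ(N)\le\Len$.

Conversely, $J(N)\to0$ by \eqref{eq:crude} and uniform continuity.
Take $N$ steps whose jumps are at most $\epsilon=J(N)+N^{-2}$.
By \eqref{eq:crude}, every step has $\rho_{\ell-1}+\Delta_\ell\le C\epsilon$ for all $\ell$.
Therefore $\rho_\ell\ge(\rho_{\ell-1}+\Delta_\ell)/\sqrt{C\epsilon+\sg_\ell(t')}$.
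Iterating this bound, using monotonicity and summing over the steps, we get
\begin{equation*}
  N\epsilon\ge\sum_\ell\int_0^1\prod_{k\ge\ell}\big(C\epsilon+\sg_k(t)\big)^{-1/2}\,\big(-d\sg_\ell(t)\big)\,.
\end{equation*}
Fatou's lemma gives $\liminf NJ(N)\ge\Len$.

(ii) The $\ell$-th integral in \eqref{eq:length} is at least $\int_0^1z^{-1/2}dz=2$.
Equality holds exactly when all later amplitudes stay at $1$ until $\sg_\ell$ reaches $0$.
If $\sg_\ell(t)>0$, the part of that integral over $[t,1]$ is at least $2(\sg_\ell(t)/\prod_{k>\ell}\sg_k(t))^{1/2}$, which gives the last claim.

(iii) For the upper bound we may assume $N\ge L$.
Give each layer $\lfloor N/L\rfloor$ steps, equally spaced in $\sqrt{\sg_\ell}$.
A step in layer $\ell$ has $\rho_\ell\le2|\sqrt{\sg_\ell}-\sqrt{\sg'_\ell}|\le C/N$.
A later layer $j$ has $T_j(d)\le d$ if its amplitude is $1$, and $T_j(d)=\sqrt d$ if it is $0$.
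So $\rho\le CN^{-2^{-k}}$.
For the lower bound, take a layer $\ell$ that attains $k$.
Some step has $\Delta_\ell\ge1/N$, and hence $\rho_\ell\ge c/N$.
At the end of that step, at least $k$ later layers have amplitude $0$, and they satisfy $\rho_j\ge\sqrt{\rho_{j-1}}$.
The other layers lose at most a factor $\sqrt3$ each, by \eqref{eq:crude}.

(iv) Consider a step from amplitude $z>0$ to $z'=(1-\eta)z$.
Then $\rho_1=\eta\sqrt z$, and
\begin{equation}\label{eq:twolayers}
  \rho_2\asymp\min\big(\eta,\ \eta^{1/2}z^{1/4}\big)\,.
\end{equation}
All the $\Delta_\ell$ are equal, so \eqref{eq:crude} gives $\rho_\ell\le C\sqrt{\rho_{\ell-1}}$ for $\ell\ge2$.
Take $N-1$ geometric steps from $1$ to $N^{-4}$, followed by one step to $0$.
By \eqref{eq:twolayers}, each has $\rho_2\le C\log N/N$, and the upper bound follows.

For the lower bound, the interval $[N^{-3/2},N^{-1}]$ has logarithmic length $\frac12\log N$.
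So some step has $z\ge N^{-3/2}$, $z'\le1/N$ and $\eta\ge c\log N/N$.
By \eqref{eq:twolayers}, it has $\rho_2\ge c\log N/N$.
By \eqref{eq:crude}, $\rho_\ell\ge cz'$ for all $\ell\ge2$.
Thus $\rho_\ell\ge T_\ell(\rho_{\ell-1})\ge c\sqrt{\rho_{\ell-1}}$ for $\ell\ge3$, as required.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:residual}}
From now on we assume \eqref{eq:regime} and set $\ell_0=\lfloor\tau L\rfloor$.
We reveal the randomness block by block.
Within a block, the biases and the noise are revealed before the weights.
The first lemma shows that a difference spreads over many channels, however small it is.

\begin{lemma}\label{th:spread}
Let $\z^{\ell+1}=\z^\ell+\gamma\,\w^\ell\vf^\ell$ for $\ell_0\le\ell<L$.
Assume that $\E\|\z^{\ell_0}\|^2\le C$, that $|f_i^\ell|\le C$, and that $\z^\ell$ and $\vf^\ell$ are known before $\w^\ell$ is revealed.
Define the \textbf{clock} $A_\ell=\frac1L\sum_{j=\ell_0}^{\ell-1}\|\vf^j\|^2$, and let $\chi_\ell(\xi)=\frac1n\sum_j\exp(\mathrm i\xi z_j^\ell)$. Then:
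\begin{itemize}
  \item[(i)] $\|\z^\ell\|^2-\|\z^{\ell_0}\|^2-A_\ell$ has mean zero, and tends to $0$ in probability uniformly in $\ell$;
  \item[(ii)] $\max_\ell\E|\chi_\ell(1)-e^{-A_\ell/2}\chi_{\ell_0}(1)|\to0$;
  \item[(iii)] w.h.p., for every $\ell$ with $A_\ell\ge(nL)^{-2}$, at least $cn$ indices satisfy $|z_i^\ell|\ge c\sqrt{A_\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
Given the past, the increments of the $n$ coordinates are independent and centered, with variance $A_{\ell+1}-A_\ell$ and fourth moment at most $C/L^2$.
So the expression in (i) is a martingale whose increments have variance at most $C/(nL)$.
Doob's inequality gives (i).

The conditional mean of $\chi_{\ell+1}(\xi)$ is $\psi_\ell\,\chi_\ell(\xi)$, where
\begin{equation*}
  \psi_\ell=\prod_j(1-p+p\cos\alpha_j)\,,\qquad\alpha_j=\xi\gamma f_j^\ell\,,\qquad p\sum_j\alpha_j^2=\xi^2(A_{\ell+1}-A_\ell)\,.
\end{equation*}
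Its conditional variance is at most $\xi^2(A_{\ell+1}-A_\ell)/n$.
Let $\Pi_\ell=\psi_{\ell_0}\cdots\psi_{\ell-1}$.
For $\xi=1$, all the $\alpha_j$ tend to $0$ uniformly, so $\Pi_\ell=\exp(-A_\ell/2+o(1))$.
Then $\chi_\ell(1)/\Pi_\ell$ is a martingale whose increments have total variance $O(1/n)$, which proves (ii).

For (iii), fix $\xi>0$ and stop before the first block with $\xi^2A_{\ell+1}>p$.
This is decided before $\w^\ell$ is revealed.
Until then $|\alpha_j|\le1$, and consequently
\begin{equation*}
  \exp(-\xi^2A_\ell)\le\Pi_\ell\le\exp(-\xi^2A_\ell/3)\,.
\end{equation*}
The increments of the stopped martingale $\chi_\ell(\xi)/\Pi_\ell$ thus have total variance at most $e^2/n$.
By Doob's inequality, with probability $1-C/n$ its modulus never exceeds $e^{p/12}$.
On this event, whenever $p/2\le\xi^2A_\ell\le p$, we have $|\chi_\ell(\xi)|\le e^{-p/12}$ and so
\begin{equation*}
  \frac1n\sum_i\big(1-\cos(\xi z_i^\ell)\big)\ge c_2:=1-e^{-p/12}\,.
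\end{equation*}
The indices with $|\xi z_i^\ell|<\sqrt{c_2}$ contribute at most $c_2/2$.
Hence at least $c_2n/4$ indices satisfy $|z_i^\ell|\ge\sqrt{c_2}/\xi\ge\sqrt{c_2A_\ell}$.
The range $(nL)^{-2}\le A_\ell\le C$ is covered by $O(\log(nL))=o(n)$ values of $\xi$, and a union bound concludes.
\end{proof}

We treat all the perturbations together.
A \textbf{coupled pair} consists of two runs $\x^\ell,\tx^\ell$, $\ell\ge\ell_0$, with the same weights and biases, such that:
\begin{itemize}
  \item each starting vector has the law of $\x^{\ell_0}$ in \eqref{eq:resnet}, and the two are jointly independent of the blocks $\ell\ge\ell_0$;
  \item the first run follows \eqref{eq:resnet};
  \item the second has averaged or sampled noise with $0\le\sg\to0$, and possibly one wrong activation in block $\ell_0$, as in Theorem~\ref{th:residual}(i).
\end{itemize}
From now on, $A_\ell$ is the clock of $\z^\ell=\x^\ell-\tx^\ell$, for which $\vf^\ell=\va^\ell-\tilde\va^\ell$.
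The pair is \textbf{seeded} if there is $c_0>0$ such that, for every $t>0$, w.h.p.\ we have $|f_i^\ell|\ge c_0$ for some $i$ and some $\ell<\ell_0+tL$.

\begin{lemma}\label{th:escape}
For a seeded pair and any fixed $0<t<(1-\tau)/2$, w.h.p.\ $A_\ell\ge ct^2$ at $\ell=\ell_0+2\lceil tL\rceil$.
\end{lemma}
\begin{proof}
Call block $\ell$ good if $\|\x^\ell\|,\|\tx^\ell\|\le C$ and the conclusion of Lemma~\ref{th:spread}(iii) holds at $\ell$.
This is known before the block is revealed.
By Lemma~\ref{th:spread}, applied to each run and to their difference, all blocks are good w.h.p.

Suppose that block $\ell>\ell_0$ is good and $A_\ell\ge r^2\ge c_0^2/(nL)$.
Then at least $cn$ indices satisfy $|z_i^\ell|\ge cr$ and $|x_i^\ell|,|\tilde x_i^\ell|\le\Lambda$, for a constant $\Lambda$.
Apply Lemma~\ref{th:neuron}(ii) to them, noting that $\lambda=d$ because the first run has no noise.
Independently for each such index, $|f_i^\ell|\ge c$ with conditional probability at least $cr$.
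For sampled noise, first condition on $u_i^\ell$, and use that $|z_i^\ell-\sg u_i^\ell|\ge|z_i^\ell|$ with probability at least $1/2$.
So the number $S_\ell$ of indices with $|f_i^\ell|\ge c$ satisfies $\E[e^{-S_\ell}\mid\text{past}]\le e^{-c_3nr}$.

Iterate this bound over $T$ consecutive blocks and apply Markov's inequality.
The probability that the clock starts at $r^2$ or above, all these blocks are good, and $\sum S_\ell<c_3nrT/2$ is at most $e^{-c_3nrT/2}$.
Each counted index adds at least $c/(nL)$ to the clock.
Outside this exceptional event, $T$ good blocks therefore take the clock
\begin{equation}\label{eq:phase}
  \text{from}\quad A\ge r^2\quad\text{to}\quad A\ge c_4\,r\,T/L\,,\qquad0<c_4\le1\,.
\end{equation}

Since the pair is seeded, after $\lceil tL\rceil$ blocks the clock is at least $c_0^2/(nL)$ w.h.p.
Let $I=\lceil\log_2\log(nL)\rceil$, which is $o(L)$.
Apply \eqref{eq:phase} in phases $j=I,I-1,\dots,1$, where phase $j$ has $\lceil tL/(4j^2)\rceil$ blocks.
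The phases use at most $\pi^2tL/24+I\le tL$ blocks.
The successive lower bounds on $\sqrt A$ are
\begin{equation*}
  r_I=c_0/\sqrt{nL}\,,\qquad r_{j-1}=\sqrt{c_4\,t\,r_j/(4j^2)}\,.
\end{equation*}
For large sizes, all the $r_j$ are at least $r_I$.
The total exceptional probability is then at most $I\exp(-ct\sqrt{nL}/I^2)\to0$.
Finally,
\begin{equation*}
  \log r_0=2^{-I}\log r_I+\sum_{j=1}^I2^{-j}\log\frac{c_4t}{4j^2}\ \ge\ \log t-C\,.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{th:limit}
For a coupled pair and any $\epsilon>0$:
\begin{itemize}
  \item[(i)] if the pair is seeded, then $A_L\ge R(\tau)^2-\epsilon$ w.h.p.;
  \item[(ii)] if $\|\x^{\ell_0}-\tx^{\ell_0}\|\to0$ in probability, then $A_L\le R(\tau)^2+\epsilon$ w.h.p.
\end{itemize}
\end{lemma}
\begin{proof}
We first interpret \eqref{eq:speed}.
Let $F(v,u)=\E(\sigma(Y)-\sigma(Y'))^2$, where $Y,Y'$ are jointly Gaussian and centered, with variance $v$ and $\E(Y-Y')^2=u$.
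Their covariance is $v-u/2$, and their density is $\phi_{v-u/4}(\frac{y+y'}2)\,\phi_u(y-y')$.
By Plackett's identity \cite{Plackett1954}, the derivative of $\Prob(Y\ge y,Y'\ge y')$ with respect to the covariance is this density.
Integrating from $u=0$ gives
\begin{equation}\label{eq:plackett}
  F(v,r^2)=2r\,G(v,r)\,.
\end{equation}
As $F(v(t),u)\le4v'(t)$, the solution of \eqref{eq:floor} stays in the region $r^2\le4(v-\beta^2)$.
There $G$ is Lipschitz, so $R(\tau)$ is well defined.

Let $\mu_\ell$ be the empirical law of the pairs $(x_i^\ell,\tilde x_i^\ell)$, and define the $2\times2$ matrices
\begin{equation*}
  \Sigma_\ell=\frac1{nL}\sum_{j=\ell_0}^{\ell-1}\sum_i(a_i^j,\tilde a_i^j)^{\otimes2}\,,\qquad
  \Gamma(x,x')=\int\big(\sigma(x+y),\sigma(x'+y)\big)^{\otimes2}\phi_{\beta^2}(y)\,dy\,.
\end{equation*}
Lemma~\ref{th:spread}(ii), applied to each fixed combination $\xi_1\x^\ell+\xi_2\tx^\ell$, shows that
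\begin{equation}\label{eq:lln}
  \max_\ell\E\Big|\int f\,d\mu_\ell-\int f\,d\big(\mu_{\ell_0}*\Nor(0,\Sigma_\ell)\big)\Big|\to0
\end{equation}
for trigonometric polynomials $f$.
This extends to bounded continuous $f$.
Indeed, the expected second moments of both measures are bounded, and on any box $f$ is a uniform limit of trigonometric polynomials bounded by $\sup|f|+1$.

The function $\Gamma$ is bounded and continuous.
By Lemma~\ref{th:neuron}(i), the conditional mean of $L(\Sigma_{\ell+1}-\Sigma_\ell)$ is $\int\Gamma\,d\mu_\ell+O(\sg+1/n)$, and its conditional variance is $O(1/n)$.
The linear interpolations of $\ell/L\mapsto\Sigma_\ell$ are uniformly Lipschitz, and the random measures $\mu_{\ell_0}$ are tight.
Every subsequence thus has a further subsequence along which they converge jointly in law.
By \eqref{eq:lln}, any such limit $(\mu,\Sigma)$ almost surely satisfies
\begin{equation}\label{eq:matrix}
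  \Sigma'(t)=\int\Gamma\,d\big(\mu*\Nor(0,\Sigma(t))\big)\,,\qquad\Sigma(\tau)=0\,.
\end{equation}
Apply this first to two identical runs that start at block $0$.
A diagonal entry of \eqref{eq:matrix} is then the Lipschitz equation for $v(t)-v(0)$.
Hence the empirical law of $\x^{\lfloor tL\rfloor}$ tends to $\Nor(0,v(t)-\beta^2)$.
For a general pair, both marginals of $\mu$ are therefore $\Nor(0,v(\tau)-\beta^2)$, and the same argument gives $\Sigma_{11}=\Sigma_{22}=v(t)-v(\tau)$.

The limit of the clock is $u=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}$, which is at most $4(v-\beta^2)$.
If $X$ and $X'$ have the same law, then $\Prob(X\ge y,X'\ge y')\le\Prob(X\ge y,X\ge y')$.
Since all the jumps $\delta q_k$ are positive, replacing $\mu$ by the diagonal coupling of its marginals can only increase the off-diagonal entry of the integral in \eqref{eq:matrix}.
Thus
\begin{equation*}
  u'\ge F(v,u)\,,\qquad\text{with equality if $\mu$ is supported on the diagonal.}
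\end{equation*}
In case (i), Lemma~\ref{th:escape} gives $u>0$ on $(\tau,1]$ almost surely.
By \eqref{eq:plackett}, $(\sqrt u)'\ge G(v,\sqrt u)$ there, and comparison with \eqref{eq:floor} gives $\sqrt{u(1)}\ge R(\tau)$.
In case (ii), $\mu$ is diagonal.
After the last zero of $u$, the function $\sqrt u$ solves the differential equation in \eqref{eq:floor}, so $\sqrt{u(1)}\le R(\tau)$.
These conclusions hold for every subsequential limit, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:residual}]
By Lemmas~\ref{th:spread}(i) and~\ref{th:limit}, a seeded pair with equal starting vectors satisfies $\|\x^L-\tx^L\|\to R(\tau)$ in probability.
The pair in (i) is seeded by its wrong activation.

In (ii), as long as the runs agree, each activation differs with conditional probability at most $C\sg$, by Lemma~\ref{th:neuron}(i).
A union bound settles the case $nL\sg\to0$.
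Now let $nL\sg\to\infty$.
W.h.p.\ every block has at least $n/2$ channels in which both runs are bounded by a constant.
In each of them, Lemma~\ref{th:neuron}(ii) gives $|f_i^\ell|\ge c_0$ with conditional probability at least $c\sg$, independently across channels.
Indeed, $d\ge\sg$ for averaged noise, and $d\ge\sg/2$ with probability at least $1/2$ for sampled noise.
The probability that this never happens in the first $tL$ blocks is at most $e^{-ctnL\sg}+o(1)$.
So the pair is seeded, with $\tau=0$.

In (iii), the difference of the runs before and after a switch satisfies
\begin{equation*}
  \E\|\z^{\ell+1}\|^2=\E\|\z^\ell\|^2+\E\|\vf^\ell\|^2/L\,.
\end{equation*}
We have $\vf^\ell=0$ before the switched group and $\|\vf^\ell\|\le C$ inside it.
After the group, $\|\vf^\ell\|\le C\|\z^\ell\|$, because $\sigma_1$ is Lipschitz.
Hence $\E\|\z^L\|^2\le C/N$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:algebra}}
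The idea is that a short message leaves two different shortcuts equally plausible, and the later blocks drive them apart.

\begin{proof}
Reveal the weights one column at a time.
Each $x_i^\ell$ is then a Gaussian variable plus a martingale with at most $nL$ increments, each of size at most $C\gamma$.
The maximal Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:tails}
  \Prob\big(\max_\ell|x_i^\ell|>\Lambda\big)\le Ce^{-c\Lambda^2}\qquad\text{for all }\Lambda>0\,.
\end{equation}
Since the levels are integers, $\y=(\x^{\ell_0}-\x^0)/\gamma$ belongs to $\Z^n$.

\emph{Exact codes.}
By Lemma~\ref{th:spread}(i), $\|\y\|\le C\sqrt{nL}$ w.h.p.
By comparison of volumes, at most $(C\sqrt{nL})^n$ integer points satisfy such a bound.
With $B\ge\frac12\log_2(nL)+C$, the encoder can send $\y$ when the bound holds, and a failure symbol otherwise.
The decoder returns $\x^L$ or $0$, respectively.
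By \eqref{eq:tails}, $\E\|\x^L\|^4$ is bounded, so $\mathcal E(B)\to0$.

\emph{Reduction to a coupled pair.}
Fix any sequence of encoders.
Given $\x^0$ and the message, let $\tx^{\ell_0}=\x^0+\gamma\tilde\y$ be a conditionally independent copy of $\x^{\ell_0}$.
Run it without noise through the same later blocks.
This defines a coupled pair.
Given all that the decoder knows, $\x^L$ and $\tx^L$ are independent and identically distributed.
By Lemma~\ref{th:spread}(i), the error of the best decoder is therefore
\begin{equation}\label{eq:replica}
  \tfrac12\E\|\x^L-\tx^L\|^2=\tfrac12\E\|\x^{\ell_0}-\tx^{\ell_0}\|^2+\tfrac12\E A_L\,.
\end{equation}
If $B\to\infty$, we can round each coordinate to a grid with vanishing mesh and diverging range.
By \eqref{eq:tails}, the first term on the right then tends to $0$.
As $A_L$ is bounded, Lemma~\ref{th:limit}(ii) gives $\limsup\mathcal E(B)\le\frac12R(\tau)^2$.
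By \eqref{eq:replica} and Lemma~\ref{th:limit}(i), it remains to prove that the pair is seeded whenever $B\le\frac12\log_2(nL)-C$.

\emph{The two copies differ in many channels.}
We use the stack construction of bandit theory \cite{Lattimore2020}.
For each level $q$, prepare an independent sequence of independent weight columns, with partial sums $S^q(k)\in\Z^n$.
Whenever a neuron outputs $q$, let its outgoing column be the next unused one of that sequence.
That column is independent of everything revealed before, so the law of the network is unchanged.
If $k_q$ counts the outputs equal to $q$ before block $\ell_0$, then
\begin{equation*}
  \y=\sum_qq\,S^q(k_q)\,.
\end{equation*}
The proof of Lemma~\ref{th:limit} shows that $\sum_qq^2k_q/(nL)\to v(\tau)-v(0)>0$ in probability.
So the event $\mathcal A$ that $k_q\ge cnL$ for some $q\ne0$ holds w.h.p.

For any \emph{fixed} counts with this property, the coordinates of $\sum_qq\,S^q(k_q)$ are independent of each other and of $\x^0$.
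By \eqref{eq:rogozin}, each takes any given value with probability at most $C/\sqrt{nL}$.
There are at most $(nL+1)^{K+1}=e^{o(n)}$ vectors of counts.
Let $\alpha=1/\log(nL)$, and let $d_H$ be the Hamming distance.
A union bound over the counts and over the set of agreeing coordinates gives, for every $\y'\in\Z^n$,
\begin{equation*}
  \Prob\big(\mathcal A,\ d_H(\y,\y')\le\alpha n\ \big|\ \x^0\big)
  \le e^{o(n)}\,2^n\Big(\frac C{\sqrt{nL}}\Big)^{(1-\alpha)n}\le\Big(\frac{C'}{\sqrt{nL}}\Big)^n\,.
\end{equation*}
We may generate $\tilde\y$ by drawing, given $\x^0$, one independent conditional sample for every possible message, and keeping the sample for the actual message.
A union bound over the messages then gives
\begin{equation*}
  \Prob\big(\mathcal A,\ d_H(\y,\tilde\y)\le\alpha n\big)\le\big(2^BC'/\sqrt{nL}\big)^n\,.
\end{equation*}
This tends to $0$ if $B\le\frac12\log_2(nL)-\log_2(2C')$.
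Hence w.h.p.\ more than $\alpha n$ channels satisfy $|x_i^{\ell_0}-\tilde x_i^{\ell_0}|\ge\gamma$.

\emph{One of these differences reaches an activation.}
Take $\Lambda=(\log(nL))^{1/3}$, so that the bound in \eqref{eq:tails} is $o(\alpha)$.
The two runs have the same law.
By Markov's inequality, w.h.p.\ at least $\alpha n/2$ of the differing channels stay in $[-\Lambda,\Lambda]$ in both runs.
Until some activation differs, $\x^\ell-\tx^\ell$ is constant.
Until then, by Lemma~\ref{th:neuron}(ii), the differing channels that are currently in $[-\Lambda,\Lambda]$ produce different activations independently, each with conditional probability at least $\gamma\exp(-C\Lambda^2)$.
For fixed $0<t<1-\tau$, the probability that no activation differs in the next $tL$ blocks is thus at most
\begin{equation*}
  \exp\big(-c\,t\,\alpha\sqrt{nL}\,e^{-C\Lambda^2}\big)+o(1)\to0\,.
\end{equation*}
Distinct levels differ by at least $1$, so the pair is seeded.
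\end{proof}

\end{document}
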